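# Lattices and Digital Nets Bring Back the Curse of Dimensionality for Shallow ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parhi and Nowak showed that shallow ReLU networks estimate functions of second-order Radon-domain bounded variation with mean-squared error $N^{-(d+3)/(2d+3)}$, up to logarithmic factors, from $N$ independent uniform design points. We show that this fails, for every estimator, on the standard low-discrepancy designs. On lattices the best possible exponent is $\min\{3/d,(d+3)/(2d+3)\}$. On Halton points and on every digital net, including Sobol' and Faure points, the exponent is $O(1/\log d)$. This order is sharp for digital nets in base two. We also give a condition on the design under which the full rate returns. Sobol' points satisfy it after nested scrambling, whereas no linear scrambling frees them from the curse of dimensionality.

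## I. Introduction

A shallow ReLU network with a skip connection is a function

$$
x\mapsto\sum_{k=1}^K v_k\,\rho(w_k^{\mathsf T}x-\beta_k)+c^{\mathsf T}x+c_0,\qquad \rho(t)=\max\{0,t\}.
$$

Training a wide network of this kind with weight decay amounts to penalizing the seminorm of $\mathscr R\mathrm{BV}^2(\Omega)$, the second-order Radon-domain bounded variation space. Parhi and Nowak [1] studied how well such networks recover a function $f$ in this space from the data

$$
y_n=f(x_n)+\varepsilon_n,\qquad n=1,\dots,N, \tag{1}
$$

where the $\varepsilon_n$ are i.i.d. $\mathcal N(0,\sigma^2)$. Their rate is $N^{-\alpha_d}$ up to logarithmic factors, where

$$
\alpha_d=\frac{d+3}{2d+3}.
$$

Since $\alpha_d>1/2$ for all $d$, this rate is free of the curse of dimensionality. By contrast, they showed that the exponent of linear methods is at most $3/(d+3)$.

Their upper bound comes in two forms. For the error at the design points, it holds for every design [1, Theorem 11]. For the error in $L^2(\Omega)$, it is proved for independent uniform points [1, Corollary 15]. One would expect the second form to extend to deterministic designs that are at least as evenly spread as random ones. Such an extension holds for Sobolev classes, and low-discrepancy designs have been recommended for training networks [4], [5].

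We determine how far the extension goes. Throughout, exponents refer to $N\to\infty$ with $d$ fixed. Our contributions are the following.

1. We find the minimax rate for each lattice design, up to logarithmic factors. The best exponent is $\min\{3/d,\alpha_d\}$, so lattices are suboptimal exactly when $d\ge5$.

2. We show that the exponent is $O(1/\log d)$ for Halton points and for all digital nets and sequences. In base two it is at most $(7/2+o(1))/\log_2d$. The obstruction in that case is an explicit function, built from a product of sines, that vanishes at every design point.

3. We show that this logarithmic law is sharp. On a typical digital net in base two, the network estimator has exponent at least $1/(24\log_2(2d))$.

4. We show that the network estimator has the optimal exponent $\alpha_d$ on binary nets with Owen's nested scrambling, and on an explicit deterministic design. Linear and nested scrambling therefore lead to different minimax rates, although they give the same variance for every fixed integrand.

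As a by-product, the smallest half-space discrepancy of a binary digital net is $N^{-\Theta(1/\log d)}$.

### A. Related Work

Yang and Zhou [2] extended the estimation theory of [1], again for independent design points. For deterministic points with fill distance $h$, Li, Shi, and Zhou [3] bound the $L^2$-error of minimum-norm ReLU interpolation by $h^{3/4}$ in weighted variation spaces. Fill distance does not distinguish a grid from a net or from its scramblings. The guarantees for low-discrepancy training in [4], [5] rest on Hardy–Krause variation or on mixed derivatives, which the Radon-domain seminorm does not control.

Lattice points lie on widely spaced hyperplanes [7]. Pillichshammer and Sonnleitner [8] used this fact to bound their isotropic discrepancy from below, and our lattice lower bound uses the same empty slabs.

Digital nets need a different argument. We use the duality between nets and codes [9] and the sphere-packing argument of coding theory. The Hamming weight of the dual code also appears in the discrepancy bounds of Chen and Skriganov [10], and sparse parity relations are a known weakness of shift-register sequences [11]. We are not aware of earlier results that give a curse of dimensionality for estimation in $\mathscr R\mathrm{BV}^2(\Omega)$ on all digital nets or on Halton points.

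Nested and linear scrambling are due to Owen [12] and Matoušek [13], respectively. Pan and Owen [14] showed that their integration errors can have very different distributions. Our deterministic design is Korobov's $p$-set, which has been combined with Weil's bound for sparse recovery [15] and for integration [16].

### B. Roadmap

Section II fixes notation, and Section III sets up the estimation problem. Section IV treats lattices. Section V gives the lower bounds for digital nets and Halton points. Section VI gives the upper bounds. The longer proofs are in the appendices.

## II. Preliminaries & Notation

Let $d\ge2$ and $\Omega=[0,1]^d$, and write $\|\cdot\|$ for the $L^2(\Omega)$-norm. For a design $X=(x_1,\dots,x_N)$ in $\Omega$, put

$$
Q_Xh=\frac1N\sum_{n=1}^Nh(x_n),\qquad \|h\|_N^2=Q_X(h^2).
$$

The noise level $\sigma>0$ is fixed. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d$ and $\sigma$, and $\tilde O$ also hides powers of $\log N$. An *absolute* constant depends on no parameter. We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and $\{t\}$ is the fractional part of $t$.

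By [1, Lemma 2], $\mathscr R\mathrm{BV}^2(\Omega)$ consists of the functions

$$
f(x)=\int_{\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]}\rho(w^{\mathsf T}x-\beta)\,d\nu(w,\beta)+p(x), \tag{2}
$$

with $\nu$ a finite signed measure and $p$ affine. The seminorm $\mathrm{RTV}(f)$ is the least total variation of such a $\nu$.

For a function $F$ that is $1$-periodic in each variable, let

$$
\|F\|_A=\sum_k|\hat F(k)|,\qquad \|F\|_{A,2}=\sum_k|\hat F(k)|\,\|k\|_2^2 .
$$

The first norm is submultiplicative and is unchanged by integer dilations. A ridge function $\phi(w^{\mathsf T}x)$ with $\|w\|_2=1$ has seminorm at most $\int_{-\sqrt d}^{\sqrt d}|\phi''|$. Hence $\mathrm{RTV}(\operatorname{Re}F)\lesssim\|F\|_{A,2}$.

Suppose that $F(x)=\prod_{l=1}^qF_l(x_{j_l})$, where coordinates may repeat, $\|F_l\|_A\le A$, and $\|F_l\|_{A,2}\le B$. Multiplying the Fourier series and using $(\sum_l|k_l|)^2\le q\sum_lk_l^2$ gives

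$$
\mathrm{RTV}(\operatorname{Re}F)\lesssim\|F\|_{A,2}\le q^2A^{q-1}B. \tag{3}
$$

## III. Function Estimation From a Fixed Design

The minimax risk of a design $X$ in the model (1) is

$$
\mathcal M(X)=\inf_{\tilde f}\ \sup_{\mathrm{RTV}(f)\le1}\mathbb E\|\tilde f-f\|^2,
$$

where the infimum is over all estimators. The network estimator of [1] is any solution

$$
\hat f\in\operatorname*{arg\,min}_{\mathrm{RTV}(g)\le1}\ \sum_{n=1}^N|y_n-g(x_n)|^2 .
$$

This is the constrained form of training with weight decay. We denote its worst-case risk by

$$
\mathcal E(X)=\sup_{\mathrm{RTV}(f)\le1}\mathbb E\|\hat f-f\|^2\ \ge\ \mathcal M(X).
$$

Expectations in these definitions are over the noise alone.

**Proposition 1** ([1, Theorem 11]). *Uniformly over all designs and all $f$ with $\mathrm{RTV}(f)\le1$, we have $\mathbb E\|\hat f-f\|_N^2=\tilde O(N^{-\alpha_d})$.*

This is stated in [1] for a ball. It applies to the cube because (2) extends each function to a surrounding ball without increasing its seminorm.

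We will use two standard lower bounds.

**Lemma 2.** *Let $X$ be any design.*

*(a) If $\mathrm{RTV}(g)\le1$ and $\sum_ng(x_n)^2\le1$, then $\mathcal M(X)\gtrsim\|g\|^2$.*

*(b) $\mathcal M(X)\gtrsim N^{-\alpha_d}$.*

*Proof.* The laws of the data under $g$ and $-g$ have Kullback–Leibler divergence at most $2/\sigma^2$. Part (a) is therefore the two-point bound [17, Chapter 2].

For (b), split $\Omega$ into $q^d$ equal cubes, with $q=\lceil N^{1/(2d+3)}\rceil$. At least half of them contain at most $2N/q^d$ points. Place in each of these a rescaled copy of a fixed smooth bump, with height $\pm\delta$. The sum has $H^s(\mathbb R^d)$-norm $O(\delta q^s)$ for integer $s$, and by interpolation for $s=(d+3)/2$. The latter norm dominates $\mathrm{RTV}$ [18], so $\delta\asymp q^{-(d+3)/2}$ is admissible. Changing one sign costs a divergence $O(\delta^2N/q^d)=O(1)$. Assouad's lemma [17] now gives $\mathcal M(X)\gtrsim\delta^2$. ∎

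## IV. Lattice Designs

A *lattice design* is a nonempty set $X=(\Lambda+z)\cap[0,1)^d$, where $\Lambda\subset\mathbb R^d$ is a full-rank lattice and $z\in\mathbb R^d$. Grids and shifted lattice rules are examples. Let $s(\Lambda)$ be the reciprocal of the length of a shortest nonzero vector in the dual lattice $\Lambda^*$. A *Kronecker design* consists of the points $n\theta\bmod1$, $0\le n<N$, for some $\theta\in\mathbb R^d$.

**Theorem 3.** *There is $s_0=s_0(d)>0$ such that every lattice design with $s(\Lambda)\le s_0$ satisfies*

$$
N^{-\alpha_d}+s(\Lambda)^3\ \lesssim\ \mathcal M(X)\ \le\ \mathcal E(X)\ \lesssim\ \tilde O(N^{-\alpha_d})+s(\Lambda)^3 .
$$

*Moreover, $\mathcal M(X)\gtrsim N^{-3/d}$ for every lattice design and every Kronecker design.*

The proof appears in Appendix A.

**Remark 4.** The regular grid has $s(\Lambda)=N^{-1/d}$, so the best lattice exponent is $\min\{3/d,\alpha_d\}$. This equals $3/d$ exactly when $d\ge5$. For large $d$ it barely exceeds $3/(d+3)$, the bound for linear methods under a random design [1, Theorem 18].

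## V. Digital Nets and Halton Points

Let $b\ge2$ and $b^{m-1}<N\le b^m$. A *digital design* in base $b$ has points indexed by $N$ elements $n\in\mathbb Z_b^m$, with coordinates

$$
x_{n,j}=\sum_{i\ge1}a_{j,i}(n)\,b^{-i},
$$

where each $a_{j,i}:\mathbb Z_b^m\to\mathbb Z_b=\{0,\dots,b-1\}$ is an affine map. This covers digital nets over $\mathbb Z_b$, including polynomial lattice rules and higher-order nets, and initial segments of the Sobol' and Faure sequences [6]. The class is closed under digital shifts and linear scrambling.

Write $\delta_i(x)=\lfloor b^ix\rfloor\bmod b$ for the $i$th digit of $x$. If $b^ix_{n,j}\notin\mathbb Z$, then $\delta_i(x_{n,j})=a_{j,i}(n)$. Our functions will vanish wherever a digit that they use is ambiguous.

A *Halton design* with bases $b_1,\dots,b_d$ is indexed by $N$ consecutive nonnegative integers. If $n=\sum_{i\ge1}a_ib_j^{i-1}$ in base $b_j$, then $x_{n,j}=\sum_{i\ge1}a_ib_j^{-i}$.

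### A. Base Two

A parity relation among the digits of the design points gives a function that vanishes on the design. The seminorm of this function is controlled by the depth of the digits involved and by their number. In high dimension, both can be made a small fraction of $\log N$.

**Theorem 5.** *Let $X$ be a digital design in base two, and let $t,u$ be positive integers with*

$$
\binom{d\lceil t/2\rceil}{u}>2^m. \tag{4}
$$

*Then some $g$ with $\mathrm{RTV}(g)\le1$ vanishes on $X$ and satisfies $\|g\|^2\gtrsim2^{-4t-7u/2}$. Consequently,*

$$
\mathcal M(X)\gtrsim N^{-(7/2+\epsilon_d)/\log_2d},
$$

*where $\epsilon_d$ depends only on $d$ and tends to zero as $d\to\infty$.*

*Proof.* Consider the $d\lceil t/2\rceil$ pairs $(j,i)$ with $i\le t$ odd. To each $u$-element set of pairs, associate the linear part of the sum of the corresponding maps $a_{j,i}$. By (4), two distinct sets have the same linear part. Their symmetric difference $J$ satisfies $1\le|J|\le2u$, and $\sum_Ja_{j,i}$ is constant modulo two.

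Where it is nonzero, $\sin(2^i\pi x)$ has sign $(-1)^{\delta_i(x)}$. For one choice of sign, therefore,

$$
P(x)=\pm\prod_{(j,i)\in J}\sin(2^i\pi x_j)
$$

is nonpositive on $X$. Hence

$$
G=\rho(P)^3=\tfrac12\big(|P|^3+P^3\big)
$$

vanishes on $X$.

We first compute $\|G\|$. Take $(j,i)\in J$ with $i$ minimal. Translating $x_j$ by $2^{-i}$ modulo one changes the sign of $P$, so $\|G\|^2=\frac12\int P^6$. The function $\sin^6(2^i\pi x)$ has mean $5/16$ and frequencies $2^ik$ with $|k|\le3$. A sum $\sum_i2^ik_i$ over distinct odd $i$, with $|k_i|\le3$, vanishes only if every $k_i$ does, since the lowest nonzero $k_i$ would have to be divisible by four. Thus

$$
\|G\|^2=\tfrac12(5/16)^{|J|}.
$$

Next we bound the seminorm. We have $\sin^3\theta=\frac34\sin\theta-\frac14\sin3\theta$ and

$$
|\sin\theta|^3=\frac4{3\pi}+\frac{24}\pi\sum_{k\ge1}\frac{\cos2k\theta}{(4k^2-1)(4k^2-9)}.
$$

The coefficients of the last series sum to zero, and the only negative one is $-8/(5\pi)$. Their absolute sum is therefore $16/(5\pi)$. Every factor of $P^3$ and of $|P|^3$ thus has $\|\cdot\|_A\le16/(5\pi)$ and $\|\cdot\|_{A,2}\lesssim4^t$. By (3),

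$$
\frac{\|G\|^2}{\mathrm{RTV}(G)^2}\gtrsim\frac{16^{-t}}{|J|^4}\left[\frac5{16}\Big(\frac{5\pi}{16}\Big)^2\right]^{|J|}\gtrsim16^{-t}(0.3)^{2u}\ge2^{-4t-7u/2},
$$

because the bracket exceeds $0.301$. Take $g=G/\mathrm{RTV}(G)$.

Finally, let $D=\log_2d$, and choose $t=\lceil m/D^2\rceil$ and $u=\lceil m/(D-2\log_2D)\rceil$. For large $d$, and $m$ large in terms of $d$, the left side of (4) is at least $(dt/(2u))^u>(d/D^2)^u\ge2^m$. Lemma 2(a) gives the stated rate. Lemma 2(b) covers the remaining values of $d$ and $m$. ∎

**Remark 6.** For $d\ge1500$ and large $m$, condition (4) holds with $t=\lceil0.02m\rceil$ and $u=\lceil0.12m\rceil$, because the binary entropy function $H$ satisfies $15H(0.008)>1$. In these dimensions every binary digital design has $\mathcal M(X)\gtrsim N^{-1/2}$, which is polynomially worse than a random design. Since $g$ vanishes on $X$, the obstruction persists with noiseless data.

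### B. Arbitrary Bases and Halton Points

Faure and Halton points use bases that grow with $d$, so they require a bound that is uniform in the base.

**Theorem 7.** *There is an absolute constant $C$ with the following property. If $X$ is a digital design in base $b$, or a Halton design with all bases at most $b$, and if $N\ge b^{\sqrt d}$, then*

$$
\mathcal M(X)\gtrsim N^{-C/\log d}.
$$

The proof appears in Appendix B. We have not optimized $C$.

## VI. Incoherent Designs

For $k\in\mathbb N_0^d$, let $c_k(x)=\prod_j\cos(\pi k_jx_j)$. These functions form an orthogonal basis of $L^2(\Omega)$. The following definition adapts the notion of coherence from sparse recovery.

**Definition 8.** A design $X$ is *$\mu$-incoherent* if $|Q_Xc_k|\le\mu+\mu^2\|k\|_\infty$ for all $k\ne0$.

**Theorem 9.** *There is $\mu_0=\mu_0(d)>0$ such that every $\mu$-incoherent design with $\mu\le\mu_0$ satisfies*

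$$
\mathcal E(X)\lesssim\tilde O(N^{-\alpha_d})+\mu^{1+2/d}\log^{2d+2}(1/\mu).
$$

The proof appears in Appendix C. The extra power $2/d$ is what allows us to pass the rate $N^{-1/2}$ in Theorem 12.

### A. The Logarithmic Law Is Sharp

**Theorem 10.** *Let $X$ be the binary digital design with $N=2^m$ points whose affine maps $a_{j,i}$ are independent and uniformly distributed. With probability tending to one as $m\to\infty$, the design is $\mu$-incoherent with $\mu\asymp N^{-1/(24\log_2(2d))}$, and*

$$
\mathcal E(X)\lesssim N^{-1/(24\log_2(2d))}.
$$

The proof appears in Appendix D. The points are pairwise independent, but this is too weak to control all the relevant frequencies at once. The main step is a bound on higher moments of averages over a random subspace.

By Theorems 5 and 10, the best exponent attainable with binary digital designs has exact order $1/\log d$. The same law holds for the half-space discrepancy

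$$
D(X)=\sup_H\big|Q_X\mathbf 1_H-\operatorname{vol}(H\cap\Omega)\big|,
$$

where $H$ ranges over half-spaces. For unrestricted designs, the order $N^{-1/2-1/(2d)}$ is attainable [19].

**Corollary 11.** *There are absolute constants $c,C>0$ such that the designs of Theorem 7 satisfy $D(X)\gtrsim N^{-C/\log d}$, while those of Theorem 10 satisfy $D(X)\lesssim N^{-c/\log d}$ with probability tending to one.*

The proof appears in Appendix E.

### B. Escaping the Curse of Dimensionality

A *$(T,m,d)$-net* in base two is a set of $N=2^m$ points with exactly $2^T$ points in every dyadic box of volume $2^{T-m}$. The first $2^m$ Sobol' points form such a net, with $T$ bounded in terms of $d$ [6].

*Nested scrambling* [12] adds a fair random bit, modulo two, to the $i$th digit of the $j$th coordinate. There is one independent bit for each $j$, each $i$, and each value of the preceding $i-1$ original digits. This operation preserves the net property.

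**Theorem 12.** *The bound $\mathcal E(X)=\tilde O(N^{-\alpha_d})$ holds in each of the following cases.*

*(a) $X$ is a nested scrambling of a $(T,m,d)$-net in base two, with $T$ bounded in terms of $d$. Here the bound holds with probability $1-O(1/N)$.*

*(b) $N>d$ is prime and $x_n=(\{n/N\},\{n^2/N\},\dots,\{n^d/N\})$ for $n=1,\dots,N$.*

The proof appears in Appendix F. By Lemma 2(b), no design has a better exponent.

**Remark 13.** Start from the first $2^m$ Sobol' points. After any linear scrambling, Theorem 5 limits every estimator to an exponent that tends to zero as $d\to\infty$. After a typical nested scrambling, the network estimator has an exponent above $1/2$ in every dimension.

## VII. Conclusion

The dimension-free rate for $\mathscr R\mathrm{BV}^2(\Omega)$ depends on the design as well as on the function space. Even spacing and low discrepancy on axis-parallel boxes do not suffice. Linear relations among coordinates reduce the exponent to order $1/d$, and linear relations among digits reduce it to $O(1/\log d)$. Square-root cancellation in cosine sums restores the optimal rate.

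Several questions remain. We proved sharpness of the order $1/\log d$ only for typical binary nets, and Halton points or particular Sobol' matrices may be worse. The constants in Theorems 5 and 10 do not match. Finally, we do not know the first dimension in which all binary digital nets are suboptimal. Remark 6 shows that it is at most $1500$.

## Appendix A: Proof of Theorem 3

Write $s=s(\Lambda)$.

*Lower bound for lattices.* A shortest dual vector shows that $X$ lies on parallel hyperplanes at distance $s$ from one another. Put $h=\min\{s,1/4\}$. There is then an empty slab $\{\beta<w^{\mathsf T}x<\beta+h\}$, with $\|w\|_2=1$, whose closure contains the center of $\Omega$. With $r=w^{\mathsf T}x-\beta$, the network

$$
g(x)=\tfrac14\big[\rho(r)-2\rho(r-h/2)+\rho(r-h)\big]
$$

vanishes on $X$, has $\mathrm{RTV}(g)\le1$, and has $\|g\|^2\gtrsim h^3$. Lemma 2 gives $\mathcal M(X)\gtrsim N^{-\alpha_d}+h^3$.

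*Upper bound for lattices.* By Mahler's transference theorem and basis reduction [20], $\Lambda$ has a basis of vectors of length $O(s)$. Partition $[0,1)^d$ into half-open cubes $I$ of side $\eta\ge s$. Comparing an integral with its Riemann sum over fundamental cells gives, for every affine $p$,

$$
\Big|\det\Lambda\sum_{x\in X\cap I}p(x)^2-\int_Ip^2\Big|\lesssim\frac s\eta\int_Ip^2 .
$$

For $s\le s_0$ we can choose $\eta\asymp s$ so that the left side is at most $\frac12\int_Ip^2$. Taking $p=1$ shows that $N\asymp1/\det\Lambda$ and that each cube contains $\asymp N\eta^d$ points.

On each cube, let $\Pi g$ be the affine least-squares fit to the values of $g$ at the design points. Then $\|\Pi g\|\lesssim\|\Pi g\|_N\le\|g\|_N$.

Let $\phi(x)=\rho(w^{\mathsf T}x-\beta)$ with $\|w\|_2=1$. The function $\phi-\Pi\phi$ vanishes outside the $O(\eta^{1-d})$ cubes that meet the hyperplane $w^{\mathsf T}x=\beta$. On each of these, $|\phi|\lesssim\eta$, so $\int_I|\phi-\Pi\phi|^2\lesssim\eta^{d+2}$. Thus $\|\phi-\Pi\phi\|\lesssim\eta^{3/2}$. Since $\Pi$ is linear and fixes affine functions, (2) gives

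$$
\|g\|\lesssim\|g\|_N+s^{3/2}\,\mathrm{RTV}(g).
$$

Apply this to $g=\hat f-f$ and use Proposition 1.

*The bound $N^{-3/d}$.* If $s>s_0$, the first step gives $\mathcal M(X)\gtrsim1$. Otherwise, Minkowski's theorem gives $1/s\lesssim(\det\Lambda^*)^{1/d}\asymp N^{1/d}$, and the first step applies again.

For a Kronecker design, the pigeonhole principle gives a nonzero $k\in\mathbb Z^d$ with $\|k\|_\infty\le(2N)^{1/d}$ and $\operatorname{dist}(k^{\mathsf T}\theta,\mathbb Z)\le1/(2N)$. The values $k^{\mathsf T}x_n\bmod1$ then avoid an arc of length $1/2$. Let $\chi$ be the periodic hat function of height one supported on that arc.

The function $\chi(k^{\mathsf T}x)$ vanishes on $X$ and has squared norm $1/6$. On $\Omega$ it is a sum of $O(\|k\|_2)$ disjointly supported ridge hats. One of them has squared norm $\gtrsim1/\|k\|_2$, and its seminorm is $O(\|k\|_2)$. Lemma 2(a) gives $\mathcal M(X)\gtrsim\|k\|_2^{-3}\gtrsim N^{-3/d}$. ∎

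## Appendix B: Proof of Theorem 7

For a base $b$ and a level $i\ge1$, define the phase

$$
u_i(x)=\frac{\delta_i(x)}b\quad\text{(digital case)},\qquad
u_i(x)=\sum_{r=1}^i\delta_r(x)\,b^{r-1-i}\quad\text{(Halton case)}.
$$

Fix a smooth $1$-periodic function $\psi$ with $0\le\psi\le1$ that equals one on $[1/4,3/4]$ and zero on $[-1/8,1/8]$.

**Lemma 14.** *There is an absolute constant $A\ge1$ such that, for every integer $k$ with $|k|\le2\sqrt b$, the function $F(x)=\psi(b^ix)\,e(ku_i(x))$ satisfies $\|F\|_A\le A$ and $\|F\|_{A,2}\le Ab^{3i}$.*

*Proof.* All constants in this proof are absolute. The phase is constant between consecutive multiples of $b^{-i}$, and $\psi(b^ix)$ vanishes near those multiples. So $F$ is smooth and $|F'''|\le Cb^{3i}$. The Cauchy–Schwarz inequality and Parseval's identity give the second bound.

For the first bound we use

$$
\delta_r(x)=b\{b^{r-1}x\}-\{b^rx\}. \tag{5}
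$$

In the digital case this gives $F(x)=e(kb^{i-1}x)\,W(b^ix)$, where $W(y)=\psi(y)e(-k\{y\}/b)$. The function $W$ is smooth and periodic, with $|W|+|W'|\le C$. Hence $\|F\|_A=\|W\|_A\le C$.

In the Halton case there is an additional factor $e(V)$, where $V=k\sum_{r<i}\delta_rb^{r-1-i}$. For $\eta\le1/8$, let $S_\eta(y)$ be the average of the sawtooth $\{\cdot\}$ over $[y-\eta,y+\eta]$. Then $S_\eta(y)=\{y\}$ when $\operatorname{dist}(y,\mathbb Z)\ge\eta$. Its Fourier coefficient at $l\ne0$ is $O(\min\{|l|^{-1},\eta^{-1}l^{-2}\})$, so $\|S_\eta\|_A\le C\log(1/\eta)$.

On the support of $\psi(b^ix)$ we have $\operatorname{dist}(b^rx,\mathbb Z)\ge b^{r-i}/8$ for $0\le r\le i$. There we may replace each $\{b^rx\}$ in (5) by $S_\eta(b^rx)$ with $\eta=b^{r-i}/8$. This turns $V$ into a function $\tilde V$ with

$$
\|\tilde V\|_A\le C|k|\sum_{l\ge1}b^{-l}(l+1)\log(8b)\le C'\frac{\log(8b)}{\sqrt b}\le C''.
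$$

Since $\|e(\tilde V)\|_A\le\exp(2\pi\|\tilde V\|_A)$, the first bound follows. ∎

*Proof of Theorem 7.* By Lemma 2(b), after enlarging $C$ we may assume that $d$ exceeds a large absolute constant. In the digital case set $b_j=b$. Write $u_{j,i}(x)$ for the phase $u_i(x_j)$ in base $b_j$.

*Step 1: A sparse relation.* Put $K=N^{1/\sqrt d}\ge b$, and let $\mathcal I$ be the set of integer triples $(j,i,a)$ with

$$
1\le j\le d,\qquad i\in\{1,4,7,\dots\},\qquad b_j^i\le K,\qquad 1\le2^a\le\sqrt{b_j}.
$$

For each $j$ there are at least $\frac16\log_{b_j}K$ choices of $i$ and at least $\frac12\log_2b_j$ choices of $a$. Hence $|\mathcal I|\ge\sqrt d\,(\log_2N)/12$.

Let $v=\lceil16\log N/\log d\rceil$, so that $v\le32\log N/\log d$. For large $d$ we have $|\mathcal I|/v\ge d^{1/4}$. The set $\mathcal I$ therefore has at least $d^{v/4}\ge N^4$ subsets $S$ of size $v$. For each of them, put

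$$
U_S=\sum_{(j,i,a)\in S}2^au_{j,i}.
$$

In the digital case, when the digits are unambiguous, $U_S(x_n)$ is congruent modulo one to $1/b$ times an affine function of $n\in\mathbb Z_b^m$. There are only $b^m\le N^2$ possible linear parts, so two distinct sets $S,S'$ share one.

In the Halton case, $u_{j,i}(x_n)\equiv n/b_j^i\pmod1$. Thus $U_S(x_n)\equiv n\theta_S$ for some $\theta_S$, and two distinct sets $S,S'$ satisfy $\operatorname{dist}(\theta_S-\theta_{S'},\mathbb Z)\le N^{-2}$.

In both cases, uniqueness of binary expansions gives

$$
U:=U_S-U_{S'}=\sum_{(j,i)\in J}k_{j,i}u_{j,i},\qquad 1\le|J|\le2v,\qquad 0<|k_{j,i}|\le2\sqrt{b_j}-1<b_j .
$$

Let $\Psi(x)=\prod_J\psi(b_j^ix_j)$. By the choice of $S$ and $S'$, there is a constant $\tau$ such that $\operatorname{dist}(U(x_n)-\tau,\mathbb Z)\le1/N$ whenever $\Psi(x_n)\ne0$. Define

$$
G=\Psi\cdot\big(1-\cos2\pi(U-\tau)\big).
$$

Then $G\ge0$ and $G(x_n)\le2\pi^2/N^2$ for all $n$.

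*Step 2: The size of $G$.* Under Lebesgue measure, the digits of $x$ are independent and uniform. For $(j,i)\in J$, let $E_{j,i}$ be the event that digits $i+1$ and $i+2$ of $x_j$ specify an interval of length $b_j^{-2}$ contained in $[1/4,3/4]$. Its probability is $1/2$ if $b_j=2$, and at least $1/2-2/b_j^2\ge1/4$ otherwise. These events are independent, and $\Psi=1$ on their intersection.

Choose $(j,i)\in J$ with $i$ maximal. The digit $\delta_i(x_j)$ is involved in none of the events, and it enters $U$ only through the term $k_{j,i}\delta_i(x_j)/b_j$. Since $b_j\nmid k_{j,i}$, averaging over this digit cancels the cosine. Therefore

$$
\|G\|\ge\int G\ge4^{-2v}. \tag{6}
$$

*Step 3: The seminorm of $G$.* Both $\Psi$ and $\Psi\,e(U)$ are products of at most $2v$ factors of the kind in Lemma 14. By (3),

$$
\mathrm{RTV}(G)\lesssim\|G\|_{A,2}\lesssim v^2A^{2v}K^3 . \tag{7}
$$

Apply Lemma 2(a) to $G/\max\{1,\mathrm{RTV}(G)\}$. This gives

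$$
\mathcal M(X)\gtrsim v^{-4}(4A)^{-4v}N^{-6/\sqrt d}\gtrsim N^{-C/\log d}.\qquad∎
$$

## Appendix C: Proof of Theorem 9

**Lemma 15.** *Let $g=\sum_kg_kc_k$ satisfy $\mathrm{RTV}(g)\le2$. For $K\ge2$,*

$$
T_g(K):=\sum_{\|k\|_\infty>K}|g_k|\lesssim(1+\|g\|)\,\frac{\log^{d+1}K}K .
$$

*Proof.* Direct integration gives

$$
\Big|\int_0^1e(\xi x)\cos(\pi kx)\,dx\Big|\lesssim\min\Big\{1,\frac{|\xi|}{|k^2-4\xi^2|}\Big\},
$$

where the minimum is one if the denominator vanishes. The sum over $k\ge0$ is $O(\log(2+|\xi|))$. If $K\ge4|\xi|$, the sum over $k>K$ is $O(|\xi|/K)$. Taking products, the function $e(\xi^{\mathsf T}x)$ with $\|\xi\|_\infty\le|q|$ has cosine tail

$$
O\big(\log^d(2+|q|)\min\{1,|q|/K\}\big).
$$

Reflect the profile $\rho(\cdot-\beta)$ on $[-\sqrt d,\sqrt d]$ to obtain a continuous piecewise linear function of period $4\sqrt d$. Its $q$th Fourier coefficient is $O((1+q^2)^{-1})$, uniformly in $\beta$. The tail of each neuron in (2) is therefore

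$$
\lesssim\sum_{q\in\mathbb Z}\frac{\log^d(2+|q|)}{1+q^2}\min\{1,|q|/K\}\lesssim\frac{\log^{d+1}K}K .
$$

Integrate this bound against $|\nu|$. The affine part in (2) has $\|p\|\lesssim1+\|g\|$. Its tail is $O(\|p\|/K)$, because the cosine coefficients of $x\mapsto x$ are $O(k^{-2})$. ∎

*Proof of Theorem 9.* Let $\mathrm{RTV}(g)\le2$. By Lemma 15, the cosine series of $g$ converges absolutely, and hence to $g$ at every point of $\Omega$. Put

$$
A_g=\sum_k|g_k|,\qquad S_g=\sum_k|g_k|\min\{1,\mu^2\|k\|_\infty\}.
$$

A product $c_kc_l$ is an average of functions $c_r$ with $\|r\|_\infty\le\|k\|_\infty+\|l\|_\infty$. Incoherence and the trivial bound $|Q_Xc_r|\le1$ therefore give

$$
\big|\|g\|_N^2-\|g\|^2\big|\le\mu A_g^2+2A_gS_g . \tag{8}
$$

By the Cauchy–Schwarz inequality, $A_g\le C_dK^{d/2}\|g\|+T_g(K)$ for $K\ge2$. In particular, $A_g\lesssim1+\|g\|$. Also,

$$
S_g=\mu^2\int_0^{\mu^{-2}}T_g(K)\,dK\lesssim(1+\|g\|)\,\mu^2\log^{d+2}(1/\mu). \tag{9}
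$$

In the first term of (8), choose $K\asymp\mu^{-1/d}$ with $2\mu C_d^2K^d=1/4$. Since $\mu^2\le\mu^{1+2/d}$, the right side of (8) is at most

$$
\tfrac14\|g\|^2+C_d'(1+\|g\|^2)\,\mu^{1+2/d}\log^{2d+2}(1/\mu).
$$

For $\mu\le\mu_0$, the terms in $\|g\|^2$ total at most $\frac12\|g\|^2$. Hence

$$
\|g\|^2\le2\|g\|_N^2+2C_d'\,\mu^{1+2/d}\log^{2d+2}(1/\mu).
$$

Apply this to $g=\hat f-f$ and use Proposition 1. ∎

## Appendix D: Proof of Theorem 10

For a finitely supported binary array $v=(v_{j,i})$ with $|v|$ nonzero entries, let $\mathrm{wal}_v(x)=(-1)^{\sum v_{j,i}\delta_i(x_j)}$. The first lemma is a product estimate of the type used by Gelfond [21].

**Lemma 16.** *For all $k$ and $v$, we have $|\int_\Omega c_k\,\mathrm{wal}_v|\le2^{-|v|/6}$.*

*Proof.* The function $c_k$ is an average of products of univariate exponentials, so it suffices to treat $e(\xi x)$ in one variable. By independence of the digits, the modulus of the integral is a product over $i\ge1$. Its $i$th factor is $|\sin(\pi\xi2^{-i})|$ if $v_i=1$ and $|\cos(\pi\xi2^{-i})|$ otherwise. If $v_i=1$, then factors $i$ and $i+1$ have product at most

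$$
\max_\theta|\sin2\theta|\max\{|\sin\theta|,|\cos\theta|\}=\frac4{3\sqrt3}<2^{-1/3}.
$$

At least $|v|/2$ such pairs can be chosen to be disjoint. ∎

We will use Edmonds' base packing theorem [22] in the following form. A finite family of vectors indexed by $I$ contains two disjoint bases of its span if

$$
|I\setminus I'|\ge2(\operatorname{rank}I-\operatorname{rank}I')\qquad\text{for all }I'\subset I. \tag{10}
$$

In the next lemma, norms and Fourier coefficients refer to the uniform probability measure.

**Lemma 17.** *Let $\mathbb V$ be a finite vector space over $\mathbb F_2$. Let $h:\mathbb V\to\mathbb R$ satisfy $\|h\|_2\le1$, $\|h\|_\infty\le M$ with $M\ge1$, and $|\hat h(v)|\le\gamma$ for all $v$. If $a:\mathbb F_2^m\to\mathbb V$ is a uniformly random affine map and $N=2^m$, then for every even $q$,*

$$
\mathbb E\Big(\frac1N\sum_nh(a(n))\Big)^q\le C_q\,(\gamma+MN^{-1/2})^q,
$$

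*where $C_q$ depends only on $q$.*

*Proof.* Expand the power as an average over tuples $(n_1,\dots,n_q)$. Classify each tuple by its space of relations

$$
\mathcal D=\Big\{\lambda\in\mathbb F_2^q:\sum_i\lambda_i(n_i,1)=0\Big\}.
$$

The number of possible spaces depends only on $q$. If $\dim\mathcal D=r$, the fraction of tuples with this relation space is at most $N^{-r}$.

Fix such a tuple. Let $\ell_1,\dots,\ell_q\in\mathbb F_2^r$ be the columns of a matrix whose rows form a basis of $\mathcal D$. The values $z_i=a(n_i)$ are jointly uniform on the subspace of $\mathbb V^q$ defined by $\sum_i\ell_i\otimes z_i=0$.

Choose $I\subset\{1,\dots,q\}$ to maximize $\kappa=|I|-2\operatorname{rank}I$, where rank refers to the vectors $\ell_i$. Comparison with the empty set and the full set gives $\kappa\ge\max\{0,q-2r\}$. Comparison with subsets of $I$ gives (10). So $(\ell_i)_{i\in I}$ contains two disjoint bases of its span.

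Condition on the $z_i$ with $i\notin I$. The remaining variables are uniform on a coset of the subspace $\{\sum_{i\in I}\ell_i\otimes z_i=0\}$. Expanding $h$ in characters bounds the modulus of the conditional mean of $\prod_{i\in I}h(z_i)$ by

$$
\sum_\varphi\prod_{i\in I}|\hat h(\varphi(\ell_i))|,
$$

where $\varphi$ ranges over linear maps from $\operatorname{span}(\ell_i:i\in I)$ to the dual of $\mathbb V$.

Bound the $\kappa$ factors outside the two bases by $\gamma$, and apply the Cauchy–Schwarz inequality to the products over the two bases. The values of $\varphi$ on a basis range freely and determine $\varphi$. By Parseval's identity, each resulting sum of squares is therefore at most one. Hence

$$
\Big|\mathbb E\prod_{i=1}^qh(z_i)\Big|\le M^{q-|I|}\gamma^\kappa\le M^{q-\kappa}\gamma^\kappa .
$$

Since $q-\kappa\le2r$, the tuples with relation space $\mathcal D$ contribute at most $(MN^{-1/2})^{q-\kappa}\gamma^\kappa$. Summing over $\mathcal D$ proves the lemma. ∎

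*Proof of Theorem 10.* Let $L=\lfloor m/(12\log_2(2d))\rfloor$ and $\gamma=2^{-L}$. Let $\mathbb V=\mathbb F_2^{3dL}$ record the first $3L$ digits of each coordinate. We evaluate functions on $\mathbb V$ at a design point through its digits $a_{j,i}(n)$.

The number of $v\in\mathbb V$ with $0<|v|\le6L$ is at most $(2d)^{6L}\le N^{1/2}$. For each of them, $Q_X\mathrm{wal}_v=0$ unless $\sum v_{j,i}a_{j,i}$ is constant, which has probability $1/N$. So, with probability at least $1-N^{-1/2}$,

$$
Q_X\mathrm{wal}_v=0\qquad\text{for all }v\in\mathbb V\text{ with }0<|v|\le6L. \tag{11}
$$

Fix $k\ne0$ with $\|k\|_\infty\le1/\gamma$. Let $\bar c_k$ be the conditional mean of $c_k$ given the recorded digits. It differs from $c_k$ by $O(\|k\|_\infty2^{-3L})=O(\gamma^2)$. Obtain $h_k$ from $\bar c_k$ by deleting all Walsh coefficients of modulus greater than $\gamma$.

By Lemma 16 and $\int c_k=0$, the deleted coefficients have $0<|v|<6L$. Thus $Q_Xh_k=Q_X\bar c_k$ on the event (11). By Parseval's identity, the deleted coefficients have absolute sum at most $1/\gamma$, so $\|h_k\|_\infty\le2/\gamma$.

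The function $h_k$ does not depend on the design, and $N^{-1/2}\le\gamma^2$. Lemma 17 with $q=2d+2$ and Markov's inequality give

$$
\mathbb P\big(|Q_Xh_k|>\gamma^{1/2}\big)\lesssim\gamma^{d+1}.
$$

There are $O(\gamma^{-d})$ values of $k$. With probability $1-O(\gamma)$, we conclude that $|Q_Xc_k|\le2\gamma^{1/2}$ for all of them, once $m$ is large.

Put $\mu=2\gamma^{1/2}$. For $\|k\|_\infty>1/\gamma$, the inequality in Definition 8 holds trivially. So $X$ is $\mu$-incoherent, and Theorem 9 gives $\mathcal E(X)\lesssim\mu$. ∎

## Appendix E: Proof of Corollary 11

Every design has $D(X)\ge1/(2N)$, so for the lower bound we may assume that $d$ is large. Integration by parts in the variable $k^{\mathsf T}x$ bounds the quadrature error of $e(k^{\mathsf T}x)$ by $O(\|k\|_2D(X))$. For the function $G$ of Appendix B, (6) then gives

$$
4^{-2v}-2\pi^2N^{-2}\le\int G-Q_XG\lesssim D(X)\,\|G\|_{A,2}.
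$$

For large $d$ we have $4^{-2v}\ge1/N$, so the left side is at least $\frac12\,4^{-2v}$. The lower bound follows from (7).

Now let $X$ be $\mu$-incoherent. By Lemma 15 and (9), each neuron $g$ with a unit weight vector has quadrature error at most $\mu A_g+S_g\lesssim\mu$. This also covers offsets $|\beta|>\sqrt d$, since constants are integrated exactly. The indicator of a half-space lies between two ramps of width $\eta$, and each ramp is a difference of two neurons divided by $\eta$. Hence $D(X)\lesssim\eta+\mu/\eta$. Take $\eta=\sqrt\mu$ and apply Theorem 10. ∎

## Appendix F: Proof of Theorem 12

We show that both designs are $\mu$-incoherent for some $\mu=\tilde O(N^{-1/2})$. Theorem 9 then suffices, because

$$
\frac12+\frac1d>\frac12+\frac3{4d+6}=\alpha_d .
$$

*(a)* Taking $\mu\ge N^{-1/2}$, we need only consider $0<\|k\|_\infty\le N$. Replacing $c_k$ by its conditional mean given the first $2m$ digits of each coordinate changes it by $O(1/N)$. The tensor Haar expansion of this conditional mean is $\sum_t h_t$, where $t$ ranges over the nonzero elements of $\{0,\dots,2m\}^d$ and

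$$
h_t(x)=\omega_t(x)\prod_{j:\,t_j\ge1}(-1)^{\delta_{t_j}(x_j)} .
$$

Here $|\omega_t|\le1$, and $\omega_t$ depends only on the first $\max\{t_j-1,0\}$ digits of each $x_j$. Call the dyadic boxes determined by these digits the $t$-boxes.

If $\|t\|_1\le m-T$, then $Q_Xh_t=0$ by the net property. Otherwise, each $t$-box has volume at most $2^{T+d-m}$ and contains at most $2^{T+d}$ points of the original net.

In the second case, condition on all scrambling bits except those at level $t_j$ of coordinate $j$, for each $j$. The values of $\omega_t$ at the scrambled points are then fixed. The sum $NQ_Xh_t$ is a multilinear polynomial of degree at most $d$ in independent random signs. It has one monomial for each $t$-box of the original net, and distinct boxes give distinct monomials. Each coefficient is bounded in modulus by the number of points in its box. The conditional second moment is therefore at most $2^{T+d}N$.

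Bonami's inequality states that such a polynomial $Z$ satisfies $\|Z\|_{L^q}\le(q-1)^{d/2}\|Z\|_{L^2}$ for $q\ge2$ [23, Theorem 9.21]. Removing the conditioning and summing over $t$, we obtain

$$
\Big\|\sum_tQ_Xh_t\Big\|_{L^q}\le(2m+1)^d\,q^{d/2}\,2^{(T+d)/2}N^{-1/2}.
$$

Take $q=(d+1)\log N$. By Markov's inequality, $|Q_Xc_k|=\tilde O(N^{-1/2})$ except with probability $N^{-d-1}$. A union bound over the $O(N^d)$ values of $k$ proves (a).

*(b)* Weil's bound [24, Theorem 5.38] gives

$$
\Big|\frac1N\sum_ne(l^{\mathsf T}x_n)\Big|\le\frac{d-1}{\sqrt N}\qquad\text{for }l\in\mathbb Z^d,\ l\not\equiv0\pmod N .
$$

Expand the restriction of $c_k$ to the grid $\{0,1/N,\dots,(N-1)/N\}^d$ in the discrete Fourier basis. Summing geometric series in each coordinate shows that its coefficients have absolute sum $O(\log^dN)$, uniformly in $k$. The constant coefficient is a Riemann sum for $\int c_k=0$, so it is $O(\|k\|_\infty/N)$. Thus

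$$
|Q_Xc_k|\lesssim\frac{\log^dN}{\sqrt N}+\frac{\|k\|_\infty}N,
$$

which is incoherence with $\mu\asymp N^{-1/2}\log^dN$. ∎
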